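\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{asm}{Assumption}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Jm}{J_\infty^{\mathrm{MPC}}}
\DeclareMathOperator{\proj}{proj}

\title{\LARGE \bf Near-optimality of adaptive tube MPC for noise-free linear systems and the first-order cost of parameter uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive tube model predictive control keeps an uncertain linear system within its state and input constraints while the parameters are estimated.
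The available a priori bound on its infinite horizon cost contains offsets that remain even for an exact model.
This work removes them in the same noise-free setting.
For a small initial estimation error, the ratio of the closed-loop cost to the optimal cost under known parameters exceeds one by at most three terms.
These are exponentially small in the horizon, quadratic in the error, and linear in the diameter of the parameter set relative to the feasibility margin of the initial state.
For large errors, the least mean squares estimator requires an additive term, which disappears if the estimate is projected onto the membership set.
For a shrinking parameter set, and under nondegeneracy and rank conditions, we also determine the exact leading term of the least excess cost that a safe causal controller can achieve.
With a suitable horizon and a less conservative first prediction step, the predictive controller attains it without probing.
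Examples in closed form illustrate the results.
\end{abstract}

\section{Introduction}
Model predictive control (MPC) approximates a constrained infinite horizon (IH) optimal control problem by a sequence of finite horizon problems.
When the model is exact, the resulting loss can be estimated by relaxed dynamic programming \cite{grune2008,boccia2014}.
When the model contains unknown parameters, two more losses arise.
The cost is predicted with a wrong model, and the constraints have to be enforced for every model that the data have not excluded.

The first of these losses has been studied for certainty-equivalent MPC.
Liu, Shi and De Schutter \cite{liu2024a,liu2024b} compare its cost with the optimal IH cost and obtain a competitive ratio for small model errors.
They consider a fixed model and input constraints only.
For small stochastic uncertainty in smooth unconstrained problems, the order of the loss is determined in \cite{messerer2024}.

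Adaptive tube MPC, as proposed in \cite{lorenzen2019}, handles hard state constraints.
It uses a membership set in the constraints and a least mean squares (LMS) estimate in the cost.
For this scheme and noise-free dynamics, Moreno-Mora, Beckenbach and Streif \cite[Thm.~1]{moreno2022} gave a bound of the form
\begin{equation}\label{eq:old}
\Jm\le\alpha_VV_\infty+\alpha_f+\alpha_\Delta+\alpha_\theta\|\tilde\theta_0\|^2 ,
\end{equation}
where $V_\infty$ is the optimal IH cost and $\tilde\theta_0$ is the initial estimation error.
The offset $\alpha_\Delta$ comes from a maximization over the constraint set.
It does not vanish for an exact model, and it grows without bound if $\alpha_V$ is tuned towards one.
Later guarantees for adaptive MPC use other criteria.
These include regret against a tube MPC that knows the model \cite{tranos2023}, transient and average economic cost \cite{degner2024a,degner2024b}, and cumulative tracking error under soft state constraints \cite{kohler2026}.
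They allow disturbances, but they do not give an IH cost ratio that tends to one.
Information-theoretic limits of safe adaptation are studied in \cite{saligrama2026}.

This work improves \eqref{eq:old} in two steps.
Sec.~\ref{sec:setup} describes the setting.
In Sec.~\ref{sec:apriori} we prove, for the same scheme, a bound with $\alpha_f=\alpha_\Delta=0$ whose last term is of fourth order in $\|\tilde\theta_0\|$.
This term is absent for small errors, and for all errors after a change of the estimator.
The remaining factor tends to one for long horizons and small uncertainty, provided the initial state has a feasibility margin.
In Sec.~\ref{sec:exact} we compute, under regularity conditions, the leading term of the excess cost for small parameter sets.
For a slightly relaxed tube constraint it matches a lower bound that holds for all safe causal controllers.
To our knowledge this is the first optimality result of this kind for adaptive MPC.
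It also gives the first-order benefit of adaptation over robust MPC, a question raised in \cite{moreno2022}.
Sec.~\ref{sec:example} shows which terms of the a priori bound are necessary.

\subsubsection*{Notation}
We use the Euclidean norm $\|\cdot\|$, its induced matrix norm and $\|x\|_S^2=x^\top Sx$.
The vector of ones is $\one$, and $F_i$ is row $i$ of $F$.
Sums of sets are Minkowski sums, and $\proj_\Theta$ is the Euclidean projection onto $\Theta$.
A state-input pair is written $y=(x,u)$, and sequences are set in bold.

\section{Problem setup and preliminaries}\label{sec:setup}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k ,
\end{equation}
with measured state $x_k\in\R^n$, input $u_k\in\R^m$ and unknown parameter $\theta^*\in\R^p$.

\begin{asm}\label{asm:1}
It holds that $(A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p(A_i,B_i)[\theta]_i$, and $\theta^*$ lies in a known compact polytope $\Theta$ of diameter $d_\Theta$.
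\end{asm}

The pairs $y_k$ must stay in the compact polytope
\[
\Z=\{(x,u)\mid Fx+Gu\le\one\}.
\]
The rows in $\mathcal I=\{i\mid G_i=0\}$ are called \emph{state rows}.
For $Q,R\succ0$ let
\[
\ell(y)=\|x\|_Q^2+\|u\|_R^2,\qquad \|\by\|_\ell^2=\sum_{k=0}^\infty\ell(y_k).
\]
The optimal cost $V_\infty(x_0)$ is the infimum of $\|\by\|_\ell^2$ over the trajectories of \eqref{eq:sys} that start at $x_0$ and stay in $\Z$.
Those of finite cost form a closed convex set in a Hilbert space.
Hence there is a unique minimizer $\by^*$ if $V_\infty(x_0)<\infty$.

We now recall the scheme of \cite{lorenzen2019,moreno2022} and introduce two optional modifications.

\subsection{Parameter estimation}
Let $D(y)=[A_1x+B_1u,\dots,A_px+B_pu]$ and
\[
\Nc_k(\by)=\bigcap_{j<k}\ker D(y_j),\qquad \Nc_0(\by)=\R^p .
\]
The membership set contains the parameters that reproduce all observed transitions. It equals
\[
\Theta_k=\Theta\cap(\theta^*+\Nc_k(\by)).
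\]
Call the time $k$ \emph{informative} for $\by$ if $\Nc_{k+1}(\by)\neq\Nc_k(\by)$.
At such a time the dimension of $\Nc_k$ drops, and $y_k$ is not in the span of $y_0,\dots,y_{k-1}$.
There are thus at most
\[
q=\min\{p,n+m\}
\]
informative times.

Let $\hat\theta_0\in\Theta$ and $\tilde\theta_k=\theta^*-\hat\theta_k$. The one-step prediction error is
\[
\tilde x_k=x_{k+1}-A(\hat\theta_k)x_k-B(\hat\theta_k)u_k=D(y_k)\tilde\theta_k .
\]
The LMS estimator analyzed in \cite{moreno2022} is
\begin{equation}\label{eq:lms}
\hat\theta_{k+1}=\proj_\Theta\big(\hat\theta_k+\mu D(y_k)^\top\tilde x_k\big),
\end{equation}
where $\mu>0$ and $\mu\max_{y\in\Z}\|D(y)\|^2<1$.
The first optional modification replaces it by
\begin{equation}\label{eq:proj}
\hat\theta_{k+1}=\proj_{\Theta_{k+1}}(\hat\theta_k).
\end{equation}
Selecting a consistent model that moves little is the idea of consistent model chasing \cite{ho2021}.
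Exact projection is also known to give exponential stability in unconstrained adaptive control \cite{miller2018}.
The next lemma is standard, cf.\ \cite{lorenzen2019}.

\begin{lem}\label{lem:est}
Let $y_k\in\Z$ for all $k$ and $d_k=\|\hat\theta_{k+1}-\hat\theta_k\|$.
Both estimators satisfy $\|\tilde\theta_k\|\le\|\tilde\theta_0\|$.
For \eqref{eq:lms}, $d_k^2\le\mu\|\tilde x_k\|^2$ and $\mu\sum_k\|\tilde x_k\|^2\le\|\tilde\theta_0\|^2$.
For \eqref{eq:proj}, $\sum_kd_k\le\sqrt q\,\|\tilde\theta_0\|$.
\end{lem}
\begin{proof}
The bound on $\mu$ gives $\|\mu D(y_k)^\top\tilde x_k\|^2\le\mu\|\tilde x_k\|^2$, and hence
\[
\|\tilde\theta_k-\mu D(y_k)^\top\tilde x_k\|^2\le\|\tilde\theta_k\|^2-\mu\|\tilde x_k\|^2 .
\]
The claims on \eqref{eq:lms} follow since projections are nonexpansive.
For \eqref{eq:proj}, $\theta^*\in\Theta_{k+1}$ gives $\|\tilde\theta_{k+1}\|^2+d_k^2\le\|\tilde\theta_k\|^2$.
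Moreover, $d_k=0$ unless $k$ is informative.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Adaptive MPC}
\begin{asm}\label{asm:2}
There are $K$ and $P\succ0$ such that $A_{cl}(\theta)=A(\theta)+B(\theta)K$ satisfies
\[
A_{cl}(\theta)^\top PA_{cl}(\theta)+Q+K^\top RK\preceq P\quad\forall\theta\in\Theta .
\]
\end{asm}

\begin{asm}\label{asm:3}
The compact polytope $\X_0$ has the origin in its interior, and
$\X_f=\{(z,\alpha)\mid\alpha\ge0,\ H_fz+h_f\alpha\le\one\}$.
For each $(z,\alpha)\in\X_f$, all $x\in z+\alpha\X_0$ satisfy $(x,Kx)\in\Z$, and there is $(z^+,\alpha^+)\in\X_f$ with
\[
A_{cl}(\theta)(z+\alpha\X_0)\subseteq z^++\alpha^+\X_0\quad\forall\theta\in\Theta .
\]
\end{asm}

These are the hypotheses of \cite{moreno2022}, with the conventions of the underlying scheme written out.
The polytopes $\Theta$, $\Z$ and $\X_0$ are compact, $\X_0$ is a neighborhood of the origin, and $(z^+,\alpha^+)$ is common to all $\theta$, as recursive feasibility requires.
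The set $\X_0$ need not be contractive.

A \emph{plan} is a sequence $\bv=(v_0,\dots,v_{N-1})$.
Its $\theta$-prediction from $x$ is the trajectory of the model $\theta$ under $u_l=Kx_l+v_l$, and its cost is
\[
J_N(x,\theta,\bv)=\sum_{l<N}\ell(y_l)+\|x_N\|_P^2 .
\]
This is a positive definite quadratic form in $(x,\bv)$.
With $\bv^+=(v_1,\dots,v_{N-1},0)$, Asm.~\ref{asm:2} gives $J_N(x,\theta,0)\le\|x\|_P^2$ and
\begin{equation}\label{eq:shift}
J_N(x_1,\theta,\bv^+)\le J_N(x,\theta,\bv)-\ell(y_0).
\end{equation}

At time $k$, a \emph{tube} for $(x,\bv)$ consists of sets $\Tb_l=z_l+\alpha_l\X_0$, $\alpha_l\ge0$, with $\Tb_0=\{x\}$ and
\[
A_{cl}(\theta)\Tb_l+B(\theta)v_l\subseteq\Tb_{l+1}\quad\forall\theta\in\Theta_k,\ l<N .
\]
Allowing a larger set $\Tb_0\ni x$ would not change the controller.
The \emph{load} of row $i$ at stage $l<N$ is
\[
\max_{x'\in\Tb_l}\ F_ix'+G_i(Kx'+v_l),
\]
and the loads at stage $N$ are the entries of $H_fz_N+h_f\alpha_N$.
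A plan is \emph{admissible} if it has a tube with all loads at most one.
The minimum of $J_N(x,\theta,\cdot)$ over the admissible plans is denoted by $V_N(x,\theta,\Theta_k)$.
It is the value of a quadratic program.
The controller computes the minimizer $\bar\bv_k$ for $(x_k,\hat\theta_k,\Theta_k)$ and applies $u_k=Kx_k+\bar v_{0|k}$.
The resulting IH cost is $\Jm(x_0)$.

The second optional modification is the \emph{exact first step}.
For $N\ge2$, it replaces the load of each state row at stage $1$ by
\begin{equation}\label{eq:exact}
\max_{\theta\in\Theta_k}F_i\big(A_{cl}(\theta)x+B(\theta)v_0\big),
\end{equation}
which is not larger. The problem remains a quadratic program.

The following facts hold with or without \eqref{eq:exact}.
Tubes can be added and multiplied by nonnegative scalars together with $(x,\bv)$, and the loads are sublinear under these operations.
In particular, the admissible plans form a convex set.
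The \emph{true loads} are the values $F_ix_l+G_iu_l$ and $H_fx_N$ along the $\theta^*$-prediction.
A load minus the corresponding true load is called a \emph{back-off}.
Since $\theta^*\in\Theta_k$, back-offs at stages $l<N$ are nonnegative, and they vanish at stage $0$.

Finally, $\bar\bv_k^+$ is admissible at time $k+1$.
A suitable tube is $\{x_{k+1}\},\Tb_2,\dots,\Tb_{N+1}$, where $\Tb_{N+1}$ is the successor of $\Tb_N$ from Asm.~\ref{asm:3}.
Initial feasibility therefore implies $y_k\in\Z$ for all $k$.

\section{Closed-loop IH performance bounds}
The first part of this section gives bounds for parameter sets of any size.
The second part determines the leading term of the excess cost for small sets.

\subsection{A priori bound}\label{sec:apriori}
Choose $\gamma\ge1$ and $L>0$ such that
\[
P\preceq\gamma Q,\qquad\|D(y)\vartheta\|_P\le L\sqrt{\ell(y)}\,\|\vartheta\|\quad\forall y,\vartheta .
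\]
Choose $\bar\alpha,r>0$ such that $(0,\bar\alpha)\in\X_f$, and such that $\|x\|_P\le r$ implies $x\in\bar\alpha\X_0$ and $(x,0)\in\X_f$.
Define
\begin{gather*}
\kappa=2\gamma L,\qquad a=2\kappa\|\tilde\theta_0\|,\qquad\eta=\sinh^2a,\\
\Gamma(c)=\gamma\max\{1,c/r^2\}.
\end{gather*}
None of these quantities depends on $N$. Along the closed loop, let $\ell_k=\ell(y_k)$ and
\[
W_k=V_N(x_k,\theta^*,\Theta_k),\qquad\hat W_k=V_N(x_k,\hat\theta_k,\Theta_k).
\]
The analysis in \cite{moreno2022} is based on $\hat W_k$.
We work mainly with $W_k$.
Both problems have the same admissible plans, and so the estimation error causes only a second-order loss, whichever constraints are active.
This is part (ii) of the next lemma, which is proved in the appendix.

\begin{lem}\label{lem:cost}
Let Asm.~\ref{asm:1}--\ref{asm:3} hold and $\theta,\theta'\in\Theta$.

(i) $J_N(x,\theta',\bv)\le(1+\kappa\|\theta'-\theta\|)^2J_N(x,\theta,\bv)$ for all $x,\bv$.
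In particular, $e^{-a}W_k\le\hat W_k\le e^aW_k$.

(ii) $J_N(x_k,\theta^*,\bar\bv_k)\le(1+\eta)W_k$.

(iii) Let $V$ be $V_N(x,\theta,\Theta_k)$ or $V_\infty(x)$. If $V\le c$, then $V\le\Gamma(c)\|x\|_Q^2$.
\end{lem}

Part (iii) and the principle of optimality give, for $c\ge V_\infty(x_0)$,
\begin{equation}\label{eq:decay}
V_\infty(x_l^*)\le(1-1/\Gamma(c))^l\,V_\infty(x_0).
\end{equation}

By Asm.~\ref{asm:3} there are sets $\Eb_j=z_j+\alpha_j\X_0$, $j\ge0$, with $(z_j,\alpha_j)\in\X_f$, $\Eb_0=\bar\alpha\X_0$ and $A_{cl}(\theta)\Eb_j\subseteq\Eb_{j+1}$ for all $\theta\in\Theta$.
Let
\[
\omega_k(y)=\frac1r\max_{\theta\in\Theta_k}\|D(y)(\theta-\theta^*)\|_P\le\frac{Ld_\Theta}{r}\sqrt{\ell(y)} .
\]

\begin{lem}\label{lem:thin}
Let $(y_l)$ be the $\theta^*$-prediction of $(x,\bv)$.
There is a tube for $(x,\bv)$, called the \emph{thin tube}, whose back-offs at each stage $l\le N$ are at most $\sum_{j<l}\omega_k(y_j)$.
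\end{lem}
\begin{proof}
Take $\Tb_l=x_l+\sum_{j<l}\omega_k(y_j)\Eb_{l-1-j}$.
Under $\theta\in\Theta_k$, the successor of $x_l+w\in\Tb_l$ is
\[
x_{l+1}+D(y_l)(\theta-\theta^*)+A_{cl}(\theta)w .
\]
The middle term lies in $\omega_k(y_l)\Eb_0$, so the successor lies in $\Tb_{l+1}$.
By Asm.~\ref{asm:3}, a summand $\omega\Eb_j$ raises each load by at most $\omega$.
\end{proof}

We first relate $W_0$ to $V_\infty$. The number $\sigma$ below is a feasibility margin. The choice $\sigma=0$ covers every feasible initial state.

\begin{prp}\label{prp:open}
Let Asm.~\ref{asm:1}--\ref{asm:3} hold, and let $\sigma\in[0,1)$ and $c<\infty$ satisfy
\begin{equation}\label{eq:margin}
V_N\big(x_0/(1-\sigma),\theta^*,\Theta\big)\le c .
\end{equation}
Put $\Gamma=\Gamma(c)$, $\varepsilon=2\Gamma L\sqrt c\,d_\Theta/r$ and
\begin{equation}\label{eq:beta}
\beta=1+\Gamma^2\Big(1-\frac1\Gamma\Big)^N+\Gamma\frac{\varepsilon}{\varepsilon+\sigma},
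\end{equation}
with $0/0=0$. Then
\[
V_\infty(x_0)\le W_0\le\min\{c,\beta V_\infty(x_0)\}.
\]
\end{prp}
\begin{proof}
An admissible plan followed by $u=Kx$ keeps \eqref{eq:sys} in $\Z$ and costs at most $J_N$.
Hence $V_\infty(x_0)\le W_0$.

Let $\bv^\sigma$ be $1-\sigma$ times the minimizer in \eqref{eq:margin}.
It has a tube from $x_0$ with loads at most $1-\sigma$.
By homogeneity and Lem.~\ref{lem:cost}(iii),
\begin{equation}\label{eq:slater}
J_N(x_0,\theta^*,\bv^\sigma)\le\min\{c,\Gamma\|x_0\|_Q^2\}\le\Gamma V_\infty(x_0).
\end{equation}
Thus $W_0\le c$.
Let $h=\Gamma(1-1/\Gamma)^N$.
If $h>1$, then $\beta>\Gamma$ and \eqref{eq:slater} proves the claim.

Let $h\le1$, and consider the plan $v_l^*=u_l^*-Kx_l^*$.
From \eqref{eq:decay}, $\gamma\le\Gamma$ and $\gamma c\le\Gamma r^2$ we obtain
\[
\|x_N^*\|_P^2\le\gamma V_\infty(x_N^*)\le h\min\{V_\infty(x_0),r^2\}.
\]
So $\bv^*$ has true loads at most one and cost at most $(1+h)V_\infty(x_0)$.
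Inequality \eqref{eq:decay} also gives $\sum_l\sqrt{\ell(y_l^*)}\le2\Gamma\sqrt c$.
The thin tube of $\bv^*$ therefore has loads at most $1+\varepsilon$.

For $t=\varepsilon/(\varepsilon+\sigma)$ we have $(1-t)(1+\varepsilon)+t(1-\sigma)=1$.
Hence $(1-t)\bv^*+t\bv^\sigma$ is admissible.
By convexity, its cost is at most $(1+h+t\Gamma)V_\infty(x_0)\le\beta V_\infty(x_0)$.
\end{proof}

Our first main result carries this estimate over to the closed loop.

\begin{thm}\label{thm:main}
Let the hypotheses of Prop.~\ref{prp:open} hold and $\hat\theta_0\in\Theta$.
The following bounds hold with or without the exact first step.

(a) If $\Gamma\eta<1$, then for either estimator
\[
\Jm(x_0)\le\frac{\beta}{1-\Gamma\eta}\,V_\infty(x_0).
\]

(b) For the LMS estimator \eqref{eq:lms} and any initial error,
\begin{align*}
\Jm(x_0)\le{}&(1+2e^{2a}\Gamma_N\eta)\,\beta V_\infty(x_0)\\
&+16e^a\Gamma_N^2\Big(\kappa^2c_N+\frac{\|P\|}{\mu}\Big)\eta\|\tilde\theta_0\|^2,
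\end{align*}
where $c_N=e^a(N+\gamma)\max_\Z\ell$ and $\Gamma_N=\Gamma(c_N)$.

(c) For the estimator \eqref{eq:proj} and any initial error,
\begin{gather*}
\Jm(x_0)\le\chi\,\beta V_\infty(x_0),\\
\chi=\min\big\{1+e^{(2\sqrt q+3)a}\Gamma\eta,\ e^{(\sqrt q+1)a}\big\}.
\end{gather*}
\end{thm}
\begin{proof}
Since $\bar\bv_k^+$ is admissible at time $k+1$, inequality \eqref{eq:shift} and Lem.~\ref{lem:cost}(ii) give
\begin{equation}\label{eq:key}
W_{k+1}\le(1+\eta)W_k-\ell_k .
\end{equation}
Summation yields
\begin{equation}\label{eq:sum}
\Jm(x_0)\le W_0+\eta\sum\nolimits_kW_k .
\end{equation}
In each part we bound the cost in terms of $W_0$. The claim then follows from Prop.~\ref{prp:open}.

(a) If $W_k\le c$, then $W_k\le\Gamma\ell_k$, and \eqref{eq:key} gives $W_{k+1}\le W_k-(1-\Gamma\eta)\ell_k$.
By induction this holds for all $k$.
Hence $(1-\Gamma\eta)\Jm(x_0)\le W_0$.

(b) The $\theta^*$-prediction of an admissible plan stays in $\Z$, and $(x_N,Kx_N)\in\Z$.
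Thus $\hat W_k\le e^aW_k\le c_N$, and so $\hat W_k\le\Gamma_N\ell_k$.
The function $\sqrt{J_N}$ is a norm in $(x,\bv)$, and $x_{k+1}-\tilde x_k$ is the successor of $y_k$ under $\hat\theta_k$.
Lem.~\ref{lem:cost}(i), \eqref{eq:shift} and Lem.~\ref{lem:est} give
\begin{align*}
\hat W_{k+1}^{1/2}&\le J_N(x_{k+1}-\tilde x_k,\hat\theta_{k+1},\bar\bv_k^+)^{1/2}+\|\tilde x_k\|_P\\
&\le(1+\kappa d_k)(\hat W_k-\ell_k)^{1/2}+\|\tilde x_k\|_P\\
&\le\rho\,\hat W_k^{1/2}+\big(\kappa\sqrt{\mu c_N}+\|P\|^{1/2}\big)\|\tilde x_k\| ,
\end{align*}
where $\rho=(1-1/\Gamma_N)^{1/2}$.
Here $\sum_k\rho^{2k}=\Gamma_N$ and $\sum_k\rho^k\le2\Gamma_N$.
By Young's convolution inequality and Lem.~\ref{lem:est},
\[
\sum_k\hat W_k\le2\Gamma_N\hat W_0+16\Gamma_N^2\Big(\kappa^2c_N+\frac{\|P\|}{\mu}\Big)\|\tilde\theta_0\|^2 .
\]
Insert this into \eqref{eq:sum}, using $W_k\le e^a\hat W_k$ and $\hat W_0\le e^aW_0$.

(c) Now $x_{k+1}$ is the successor of $y_k$ under $\hat\theta_{k+1}$. By \eqref{eq:shift} and Lem.~\ref{lem:cost}(i),
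\[
\hat W_{k+1}+\ell_k\le J_N(x_k,\hat\theta_{k+1},\bar\bv_k)\le e^{2\kappa d_k}\hat W_k .
\]
Since $2\kappa\sum_kd_k\le\sqrt q\,a$, induction gives
\[
\hat W_k+\sum_{j<k}\ell_j\le e^{\sqrt qa}\hat W_0\le e^{(\sqrt q+1)a}W_0 .
\]
This proves the bound with the second entry of $\chi$.
It also shows that $W_k\le e^{(\sqrt q+2)a}c$, so that $W_k\le e^{(\sqrt q+2)a}\Gamma\ell_k$ by Lem.~\ref{lem:cost}(iii).
Hence $\sum_kW_k\le e^{(2\sqrt q+3)a}\Gamma W_0$, and \eqref{eq:sum} gives the first entry.
\end{proof}

Part (b) covers the scheme and the initial states of \eqref{eq:old}.
It has no constant offsets, and its last term is $O(\|\tilde\theta_0\|^4)$.
Part (a) with $\Gamma\eta\le\frac12$, and part (c) for all errors, give
\begin{equation}\label{eq:orders}
\frac{\Jm(x_0)}{V_\infty(x_0)}\le1+O\Big(e^{-N/\Gamma}+\frac{d_\Theta}{d_\Theta+\sigma}+\|\tilde\theta_0\|^2\Big)
\end{equation}
for $x_0\ne0$. The implied constant depends only on $\gamma,L,r,c,q$ and an upper bound on $d_\Theta$.

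\begin{rem}
The bounds can be evaluated without knowing $\theta^*$.
They increase with $\|\tilde\theta_0\|$, which is at most $d_\Theta$.
By Lem.~\ref{lem:cost}(i), $c=e^{2\kappa d_\Theta}V_N(x_0/(1-\sigma),\hat\theta_0,\Theta)$ satisfies \eqref{eq:margin}.
A pair $(\sigma,c)$ remains valid for all longer horizons, because an admissible plan can be extended by zeros without raising its cost.
\end{rem}

\subsection{Exact leading term}\label{sec:exact}
We now look for the best coefficient of the first-order term in \eqref{eq:orders}.
Fix the design data, $\theta^*$, and a state $x_0$ with $V_\infty(x_0)<\infty$.
Replace the prior set $\Theta$ by
\[
\Theta^\delta=\theta^*+\delta\,\Xi,\qquad\Xi=\Theta-\theta^*,\quad0<\delta\le1 .
\]
The MPC receives the set $\Theta^\delta$ and some $\hat\theta_0\in\Theta^\delta$, but not $\theta^*$.
A \emph{causal controller} is a sequence of maps $(x_0,\dots,x_k)\mapsto u_k$.
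It is \emph{safe} if its closed loop from $x_0$ stays in $\Z$ for every parameter in $\Theta^\delta$.
It may probe the system, and it may even be tuned to $\theta^*$.

Let $s_{k,i}(\by)=1-F_ix_k-G_iu_k$ be the slack of the pair $(k,i)$.
The pair is \emph{active} if $s_{k,i}(\by^*)=0$.
Since $y_k^*\to0$, there is a $T$ such that no pair with $k\ge T$ is active.
For the same reason, the inactive slacks of $\by^*$ have a lower bound $\underline s\in(0,1]$.
Let $\Ac_k$ consist of the active pairs $(k,i)$ with $i\notin\mathcal I$ and $(k+1,i)$ with $i\in\mathcal I$.
Their slacks are fixed once $u_k$ is applied.

\begin{lem}\label{lem:kkt}
There are multipliers $\lambda_{k,i}\ge0$, supported on $\bigcup_k\Ac_k$, such that every finite-cost trajectory $\by$ of \eqref{eq:sys} from $x_0$, feasible or not, satisfies
\begin{equation}\label{eq:id}
\|\by\|_\ell^2=V_\infty(x_0)+\sum_{k,i}\lambda_{k,i}s_{k,i}(\by)+\|\by-\by^*\|_\ell^2 .
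\end{equation}
\end{lem}
\begin{proof}
The finitely many slacks on $\bigcup_k\Ac_k$ are linear functions of $\by-\by^*$.
If they are nonnegative, then $\by^*+t(\by-\by^*)$ is feasible for small $t>0$, because $\underline s>0$.
In that case $\langle\by^*,\by-\by^*\rangle_\ell\ge0$.
By Farkas' lemma, $2\langle\by^*,\by-\by^*\rangle_\ell$ is a fixed nonnegative combination of these slacks.
Expanding $\|\by\|_\ell^2$ around $\by^*$ gives \eqref{eq:id}.
\end{proof}

Pricing a back-off by a Lagrange multiplier is classical in process control \cite{narraway1991}.
The issue here is which back-offs are needed while the controller learns.
For $i\in\mathcal I$ define
\begin{gather}
\psi_{k,i}(\by)=\max\{F_iD(y_k)\xi\mid\xi\in\Xi\cap\Nc_k(\by)\},\notag\\
\Psi=\sum_{k<T}\sum_{i\in\mathcal I}\lambda_{k+1,i}\,\psi_{k,i}(\by^*).\label{eq:Psi}
\end{gather}
Let $\Psi_{\rm rob}$ be the same sum with $\Nc_k$ replaced by $\R^p$.
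Further, let $\Lambda=\sum_{k,i}\lambda_{k,i}$, let $\mathcal K$ be the set of times $k\ge0$ such that a state row is active at time $k+1$, and put
\[
\bar\Psi=\frac\Lambda r\sum_{k\in\mathcal K}\max\{\|D(y_k^*)\xi\|_P\mid\xi\in\Xi\cap\Nc_k(\by^*)\}.
\]
Only the informative times of $\by^*$ contribute to $\Psi$ and $\bar\Psi$.
There are at most $q$ of them, however long the constraints remain active.

\begin{asm}\label{asm:rank}
The parameter $\theta^*$ is interior to $\Theta$.
For $k<T$, $\dim\Nc_k(\by)$ is constant over the trajectories $\by$ of \eqref{eq:sys} from $x_0$ in a neighborhood of $\by^*$.
\end{asm}

\begin{asm}\label{asm:licq}
For each $k$, the vectors $G_i$ ($i\notin\mathcal I$) and $F_iB(\theta^*)$ ($i\in\mathcal I$) of the pairs in $\Ac_k$ are linearly independent, and the multipliers of these pairs are positive.
\end{asm}

The dimension condition holds, for example, if the matrices obtained by stacking $D(y_0^*),\dots,D(y_{k-1}^*)$ have full row or column rank.
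Asm.~\ref{asm:licq} combines strict complementarity with the requirement that $u_k$ can adjust the slacks in $\Ac_k$ independently.

\begin{thm}\label{thm:exact}
Let Asm.~\ref{asm:1}--\ref{asm:3} hold.
There are $C,\delta_0>0$, independent of $\delta$, $N$, $\hat\theta_0$ and the controller, such that the following holds for $\delta\le\delta_0$.

(a) Under Asm.~\ref{asm:rank}, the IH cost $J$ of every safe causal controller on \eqref{eq:sys} satisfies
\[
J\ge V_\infty(x_0)+\delta\Psi-C\delta^2 .
\]

For (b)--(d), let Asm.~\ref{asm:licq} hold and
\begin{equation}\label{eq:hor}
2\Gamma(V_\infty(x_0))\ln(1/\delta)\le N\le\delta^{-2}.
\end{equation}
Then each of the following schemes is feasible at $x_0$.

(b) With the exact first step and either estimator,
\[
\Jm(x_0)\le V_\infty(x_0)+\delta\Psi+C\delta^2 .
\]

(c) Without the exact first step, in particular for the scheme of \cite{moreno2022}, the same bound holds with $\bar\Psi$ in place of $\Psi$.

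(d) With the exact first step but no adaptation, that is, $\Theta_k\equiv\Theta^\delta$ and $\hat\theta_k\equiv\hat\theta_0$,
\[
|\Jm(x_0)-V_\infty(x_0)-\delta\Psi_{\rm rob}|\le C\delta^2 .
\]
\end{thm}
\begin{proof}
(a) Let $\by$ be the closed loop under $\theta^*$. We may assume that $\nu=\|\by-\by^*\|_\ell$ is finite.
If $\xi\in\Xi\cap\Nc_k(\by)$, then the parameter $\theta^*+\delta\xi$ produces the same pairs $y_0,\dots,y_k$, followed by the state $x_{k+1}+\delta D(y_k)\xi$.
Safety thus requires
\begin{equation}\label{eq:forced}
s_{k+1,i}(\by)\ge\delta\,\psi_{k,i}(\by),\qquad i\in\mathcal I .
\end{equation}

Fix $k<T$, and let $\xi^*$ attain $\psi_{k,i}(\by^*)$.
The matrix $M$ that stacks $D(y_0),\dots,D(y_{k-1})$ satisfies $M\xi^*=O(\nu)$.
For small $\nu$ its rank is constant, so its nonzero singular values are bounded away from zero.
Hence $\Nc_k(\by)$ contains a point within $O(\nu)$ of $\xi^*$.
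Since $0$ is interior to $\Xi$, dividing this point by $1+O(\nu)$ moves it into $\Xi$.
Therefore $\psi_{k,i}(\by)\ge\psi_{k,i}(\by^*)-O(\nu)$.
As $\psi_{k,i}\ge0$, this extends to all $\nu$ with a larger constant.
By \eqref{eq:id} and \eqref{eq:forced}, there is thus a $C'$ with
\[
J-V_\infty(x_0)\ge\delta\Psi-C'\delta\nu+\nu^2\ge\delta\Psi-C'^2\delta^2/4 .
\]

(b)--(d) In what follows $\delta$ is small, and implied constants do not depend on $\delta$, $N$ or $\hat\theta_0$.
We have $\eta=O(\delta^2)$ and $\omega_k(y)=O(\delta\|y\|)$.
By \eqref{eq:decay} and \eqref{eq:hor}, $N>T+1$ and $V_\infty(x_j^*)=O(\delta^2)$ for $j\ge N$.
Lem.~\ref{lem:cost}, Lem.~\ref{lem:thin} and \eqref{eq:key} use only nested convex sets containing $\theta^*$ and $\|\tilde\theta_k\|\le\|\tilde\theta_0\|$.
They therefore apply in case (d) as well.

We use induction on $k\le T$.
Suppose that the problems at the times $j<k$ were feasible and that $y_j-y_j^*=O(\delta)$ for $j<k$.
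Then $x_k-x_k^*=O(\delta)$.
The state rows at stage $0$ hold for every plan and are ignored.
We identify the pair $(j,i)$ with row $i$ at stage $j-k$ and put $\Bc=\bigcup_{j\ge k}\Ac_j$.
All other rows, including those at stage $N$, are called inactive.

For a plan $\bv$, let $\by^{\bv}$ consist of the closed-loop past, the $\theta^*$-prediction of $\bv$ from $x_k$, and the feedback $u=Kx$ afterwards.
Let $s(\bv)$ be its slacks on $\Bc$, and let $\lambda$ be the multipliers on $\Bc$.
By \eqref{eq:id},
\begin{equation}\label{eq:tail}
\sum_{j\ge k}\ell(y_j^{\bv})=\phi_k+\lambda^\top s(\bv)+\|\by^{\bv}-\by^*\|_\ell^2 ,
\end{equation}
where
\[
\phi_k=V_\infty(x_0)+\sum_{j<k}(S_j-\ell_j)
\]
and $S_j$ is the multiplier-weighted sum of the closed-loop slacks in $\Ac_j$.
The number $\phi_k$ does not depend on $\bv$.
By Asm.~\ref{asm:2}, $J_N(x_k,\theta^*,\bv)$ exceeds \eqref{eq:tail} by an amount between $0$ and $\|x_{k+N}^{\bv}\|_P^2$.

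\emph{Step 1: comparison plans.}
The linear part of the map from $(v_0,\dots,v_{T-k-1})$ to $s(\bv)$ is block triangular.
Its diagonal blocks have full row rank by Asm.~\ref{asm:licq}, so it is onto.
Given $b=O(\delta)$, we can thus change the first $T-k$ entries of the plan $(u_{k+l}^*-Kx_{k+l}^*)_{l<N}$ by $O(\delta)$ and obtain a plan $\bv[b]$ with $s(\bv[b])=b$.
Within the horizon, its deviation from $\by^*$ is $O(\delta)$ and decays geometrically.
Hence
\[
x_{k+N}^{\bv[b]}=O(\delta),\qquad\|\by^{\bv[b]}-\by^*\|_\ell=O(\delta),
\]
and the norms of the predicted pairs sum to at most $1+\sum_j\|y_j^*\|$.
The thin tube of $\bv[b]$ therefore has back-offs at most $C_0\delta$, with $C_0$ independent of $b$.
Its inactive loads are at most $1-\underline s/2$.

In particular, $\bv[C_0\delta\one]$ is admissible, so the problem at time $k$ is feasible.
Let $\bar s=s(\bar\bv_k)\ge0$ and $\nu=\|\by^{\bar\bv_k}-\by^*\|_\ell$.
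Whenever $\bv[b]$ is admissible, Lem.~\ref{lem:cost}(ii) and \eqref{eq:tail} give
\begin{equation}\label{eq:comp}
\lambda^\top\bar s+\nu^2\le\lambda^\top b+O(\delta^2).
\end{equation}
Since $\lambda>0$, the choice $b=C_0\delta\one$ yields $\bar s=O(\delta)$ and $\nu=O(\sqrt\delta)$.

\emph{Step 2: transfer of a tube.}
Let $\Tb$ be any tube for $(x_k,\bar\bv_k)$ with back-offs $\tau=O(\delta)$ on $\Bc$ and inactive loads at most $1+O(\delta)$.
With $\zeta=\nu+\delta$, we claim that
\begin{equation}\label{eq:claim}
\lambda^\top\bar s+\nu^2\le\lambda^\top\tau+O(\delta\zeta).
\end{equation}
Put $t=C_1\zeta$ and $b=\tau+C_2\delta\zeta\one$, with $C_1,C_2$ chosen below.
Since $\zeta=O(\sqrt\delta)$, we may assume $t\le1$ and $C_2\zeta\le1$.
The estimates of Step 1 for $\bv[b]$ then hold with constants independent of $C_1,C_2$.

The $\theta^*$-prediction of $(0,\bv[b]-\bar\bv_k)$ has $\ell_2$-norm $O(\zeta)$, so its true loads are $O(\zeta)$.
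By the Cauchy--Schwarz inequality, its thin tube has back-offs at most $O(\delta\sqrt l\,\zeta)$ at stage $l$.
Adding this thin tube to $\Tb$ gives a tube $\Tb'$ for $(x_k,\bv[b])$.
Recall that $l\le T$ on $\Bc$ and that $\delta\sqrt N\le1$.
So, for some $C_3$ independent of $C_1,C_2$, the tube $\Tb'$ has back-offs at most $\tau+C_3\delta\zeta\one$ on $\Bc$ and inactive loads at most $1+C_3\zeta$.

Let $\Tb''$ be the thin tube of $(x_k,\bv[b])$.
The tube $(1-t)\Tb'+t\Tb''$ has inactive loads at most
\[
1+C_3\zeta-C_1\zeta\,\underline s/2
\]
and back-offs at most $\tau+(C_3+C_0C_1)\delta\zeta\one$ on $\Bc$.
With $C_1=2C_3/\underline s$ and $C_2=C_3+C_0C_1$, all its loads are at most one.
Thus $\bv[b]$ is admissible, and \eqref{eq:comp} gives \eqref{eq:claim}.

\emph{Step 3: closed-loop slacks.}
Let $\bar\Tb$ be a tube for $(x_k,\bar\bv_k)$ with loads at most one.
Its back-offs on $\Bc$ satisfy $0\le\bar\tau\le\bar s$, so \eqref{eq:claim} applies and gives
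$\lambda^\top(\bar s-\bar\tau)+\nu^2=O(\delta\nu+\delta^2)$.
Hence
\begin{equation}\label{eq:tight}
\nu=O(\delta),\qquad\bar s=\bar\tau+O(\delta^2).
\end{equation}
In particular $y_k-y_k^*=O(\delta)$, which closes the induction.

The entries of $\bar s$ on $\Ac_k$ are slacks of the closed loop $\by$.
Back-offs vanish at stage $0$, so $S_k=O(\delta^2)$ for $k\notin\mathcal K$.
In case (b), the back-off of a state row at stage $1$ is $\delta\psi_{k,i}(\by)$ by \eqref{eq:exact}.
Thus
\begin{equation}\label{eq:Sb}
S_k=\delta\sum_{i\in\mathcal I}\lambda_{k+1,i}\,\psi_{k,i}(\by)+O(\delta^2).
\end{equation}
In case (d) the same holds with $\Nc_k$ replaced by $\R^p$.

In case (c), let $\omega=\omega_k(y_k)=O(\delta)$ and
\[
\Tb_1=x_{k+1}+\omega\Eb_0,\qquad\Tb_l=\bar\Tb_l+\omega\Eb_{l-1}\quad(l\ge2).
\]
This defines a tube for $(x_k,\bar\bv_k)$, because $x_{k+1}\in\bar\Tb_1$.
Its loads are at most $1+\omega$.
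Its back-offs on $\Bc$ are at most $\omega$ at the stages $0$ and $1$, and exceed those entries of $\bar s$ that belong to later stages by at most $\omega$.
Applying \eqref{eq:claim} and cancelling the later stages gives
\begin{equation}\label{eq:Sc}
S_k\le\Lambda\,\omega_k(y_k)+O(\delta^2).
\end{equation}

\emph{Step 4: summation.}
At $k=T$ the set $\Bc$ is empty, and Step 1 gives $W_T\le\phi_T+O(\delta^2)$ and $W_T=O(1)$.
The argument for Thm.~\ref{thm:main}(a), started at time $T$, shows that $\sum_{j\ge T}\ell_j\le W_T+O(\delta^2)$.
Together with \eqref{eq:id},
\[
0\le\Jm(x_0)-V_\infty(x_0)-\sum_{k<T}S_k\le O(\delta^2).
\]
Since $y_k-y_k^*=O(\delta)$, this proves (d).

Every $\xi\in\Xi\cap\Nc_k(\by)$ satisfies $D(y_j^*)\xi=O(\delta)$ for $j<k$.
By Hoffman's bound \cite{hoffman1952}, the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining inequalities.
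So $\xi$ lies within $O(\delta)$ of $\Xi\cap\Nc_k(\by^*)$.
Replacing $\by$ by $\by^*$ in the maxima behind \eqref{eq:Sb} and \eqref{eq:Sc} therefore lowers the right-hand sides by at most $O(\delta^2)$.
This proves (b) and (c).
\end{proof}

Under Asm.~\ref{asm:rank} and \ref{asm:licq}, the least excess cost of a safe causal controller is thus $\delta\Psi+O(\delta^2)$.
Adaptive MPC with the exact first step attains it, and neither probing nor another tube shape can gain more than $O(\delta^2)$.
The saving due to adaptation is $\delta(\Psi_{\rm rob}-\Psi)+O(\delta^2)$.

\section{Numerical examples}\label{sec:example}
Both examples are evaluated in closed form.
In both, $\Z$ and $\X_0$ are unit balls of the maximum norm, $K=0$, $R=1$ and $\X_f=\{(z,\alpha)\mid\alpha\ge0,\ \|z\|_\infty+\alpha\le1\}$.
The matrix $A$ does not depend on $\theta$ and maps $\X_0$ into itself.
So Asm.~\ref{asm:3} holds with $(z^+,\alpha^+)=(Az,\alpha)$.

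The first system has the state $(x^a,x^b,w_1,\dots,w_M)$ and the dynamics
\begin{gather*}
x^{a+}=w_1+\theta u,\qquad x^{b+}=w_1-u,\\
w_j^+=w_{j+1}\ \ (j<M),\qquad w_M^+=0 .
\end{gather*}
Let $Q=I$, and let $P$ solve $A^\top PA+I=P$.
For $0<\sigma\le1/32$, take $\theta^*=8\sigma$ and start from $x^a=x^b=0$, $w_j=1-\sigma$.
The cost separates over time, and each $u_k$ with $k<M$ contributes
\[
g(u)=u^2+(1-\sigma+\theta^*u)^2+(1-\sigma-u)^2 .
\]
The constraint $x^a\le1$ reads $u_k\le1/8$, and
\[
g'(1/8)=-3/2+18\sigma\le-15/16 .
\]
Hence $u_k^*=1/8$ for $k<M$, and no other constraint is active.

Let $M=1$ and $\Theta=[8\sigma,8\sigma+d]$ with $0<d\le1$.
One can take $\gamma=c=3$ and $L=r=1$ for all $\sigma$ and $d$.
Safety forces $u_0\le\sigma/(8\sigma+d)$.
By convexity of $g$, the excess cost is at least $\frac{15}{128}\frac{d}{8\sigma+d}$.
Since $V_\infty(x_0)\le3$, every controller that is safe for $\Theta$ has
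\[
\frac{J}{V_\infty(x_0)}\ge1+\frac1{205}\,\frac{d_\Theta}{d_\Theta+\sigma}.
\]
The middle term of \eqref{eq:orders} therefore has the best possible order, jointly in $d_\Theta$ and $\sigma$.

The order of the last term is attained too.
Let $M=1$ and $\Theta=[0,1/2]$, and start instead from a small $w_1\neq0$.
The MPC applies $u_0=w_1(1-\hat\theta_0)/(2+\hat\theta_0^2)$ and loses $(2+\theta^{*2})(u_0-u_0^*)^2$.
This is of exact order $\tilde\theta_0^2\,V_\infty(x_0)$.

Now return to $w_j=1-\sigma$, with any $M$, $\sigma=1/32$ and $\Theta=[0,1/2]$.
All $M$ multipliers equal $15/4$, and Asm.~\ref{asm:rank} and \ref{asm:licq} hold.
Only $k=0$ is informative, so
\[
\Psi=\frac{15}{128},\qquad\Psi_{\rm rob}=\frac{15}{128}\,M .
\]
Adaptation divides the first-order loss by $M$, the number of steps spent on the constraint.

The second system shows that the additive term in Thm.~\ref{thm:main}(b) cannot be dropped. Let
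\[
x^+=\tfrac34x+\theta u,\quad\Theta=[-1,1],\quad\theta^*=-1,\quad\hat\theta_0=1,
\]
with $Q=7/16$, $P=1$, $N=1$, $x_0\in(0,1]$ and the estimator \eqref{eq:lms}.
The admissible inputs form an interval that contains $0$.
The unconstrained minimizer is $-\frac34x_k\hat\theta_k/(1+\hat\theta_k^2)$.

Suppose that $\hat\theta_k\ge1/2$ for all $k$.
Then $u_k\le0$ and $x_k>0$ for all $k$.
Whenever $x_k\le1/2$, the unconstrained minimizer is admissible and $x_{k+1}\ge1.05\,x_k$.
So $x_k$ does not tend to zero, which contradicts Thm.~\ref{thm:main}(b).
Hence $\sum_kd_k>1/2$.
Since $d_k\le2\mu u_k^2$, it follows that
\[
\Jm(x_0)\ge\frac1{4\mu},\qquad\text{whereas}\quad V_\infty(x_0)\le x_0^2 .
\]
With LMS the cost ratio is unbounded as $x_0\to0$, and an additive term of order $1/\mu$ is necessary.
With \eqref{eq:proj} the ratio stays bounded by Thm.~\ref{thm:main}(c).

\section{Conclusion}
The IH cost of adaptive tube MPC was bounded without the constant offsets of \eqref{eq:old}.
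The bound is purely multiplicative for small estimation errors, and for all errors if the estimate is kept consistent with the data.
Its orders in the size of the parameter set, the feasibility margin and the estimation error are attained in examples, although its constants may be conservative.
Under Asm.~\ref{asm:rank} and \ref{asm:licq} and the horizon condition \eqref{eq:hor}, the scheme with an exact first step is optimal to first order among all safe causal controllers.
Its first-order loss arises at no more than $\min\{p,n+m\}$ time steps.
All results assume noise-free data.
Disturbances, and the leading term for constraints that cannot be adjusted within one step, are not covered.

\section*{APPENDIX}
We prove Lem.~\ref{lem:cost}.

(i) Let $(y_l)$ be the $\theta$-prediction, and let $\Delta_l$ be the state of the $\theta'$-prediction minus $x_l$.
Then $\Delta_0=0$, the inputs differ by $K\Delta_l$, and
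\[
\Delta_{l+1}=A_{cl}(\theta')\Delta_l+D(y_l)(\theta'-\theta).
\]
By Asm.~\ref{asm:2}, $A_{cl}(\theta')$ contracts $\|\cdot\|_P$ by the factor $(1-1/\gamma)^{1/2}\le1-1/(2\gamma)$.
Young's convolution inequality gives
\[
\sum_{l\le N}\|\Delta_l\|_P^2\le\kappa^2\|\theta'-\theta\|^2\sum_{l<N}\ell(y_l).
\]
Since $\ell(\Delta_l,K\Delta_l)\le\|\Delta_l\|_P^2$, the first claim follows from the triangle inequality.
The second follows from $(1+\kappa\|\tilde\theta_k\|)^2\le e^a$.

(ii) The argument is that of the Kantorovich inequality.
Choose linear coordinates $w$ for $(x,\bv)$ in which $J_N(x,\theta^*,\bv)=\|w\|^2$, and write $J_N(x,\hat\theta_k,\bv)=w^\top Hw$ with $H$ symmetric.
By (i), the eigenvalues of $H$ lie in $[e^{-a},e^a]$.
Hence $H^2+I\preceq2\cosh(a)H$.
Let $\bar w$ and $w$ represent $(x_k,\bar\bv_k)$ and the minimizer for $W_k$.
The admissible set is convex, so $\bar w^\top H(w-\bar w)\ge0$.
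Therefore
\begin{align*}
2\|H\bar w\|\,\|\bar w\|&\le\|H\bar w\|^2+\|\bar w\|^2\le2\cosh(a)\,\bar w^\top H\bar w\\
&\le2\cosh(a)\,\|H\bar w\|\,\|w\| .
\end{align*}
Thus $\|\bar w\|^2\le\cosh^2(a)\|w\|^2=(1+\eta)W_k$.

(iii) If $\|x\|_P\le r$, then $(x,0)\in\X_f$.
By Asm.~\ref{asm:3}, the plan $\bv=0$ is admissible and $u=Kx$ is feasible for all times.
So $V\le\|x\|_P^2\le\gamma\|x\|_Q^2$.
Otherwise $\|x\|_Q^2\ge r^2/\gamma$, and $V\le c\le(\gamma c/r^2)\|x\|_Q^2$.

\end{document}
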